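# A conjugate gradient algorithm without gradient continuity: convergence under a pointwise remainder condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Feng proved that their three-term conjugate gradient algorithm gives $\liminf_k\|\nabla f(x_k)\|=0$ when $f$ is continuously differentiable and has a bounded level set. We show that, with a suitable step rule, the gradient may be discontinuous and even locally unbounded. The function must be differentiable and bounded below. At each discontinuity point of the gradient, its Taylor remainder at distance $\lambda$ along each ray must be at most $o(\lambda\eta(\lambda))$. The gauge $\eta$ is fixed in the line search and may tend to zero arbitrarily slowly, and no uniformity in the point or the ray is required. One logarithmic gauge covers all $C^1$ functions and all differentiable semialgebraic functions that are bounded below. The theorem extends to continuous functions that have supergradients everywhere and satisfy an analogous condition. Differentiability alone is not enough: in dimension at least two, every first-order algorithm, even a randomized one, sees only gradients of norm at least one on some differentiable Lipschitz function with bounded level sets.

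**Keywords** Conjugate gradient · Global convergence · Discontinuous gradient · Line search · Nonsmooth

**Mathematics Subject Classification** 90C30 · 65K05 · 26B05

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is continuous, bounded below and possibly nonconvex. Throughout, $\|\cdot\|$ is the Euclidean norm.

Convergence proofs for conjugate gradient (CG) algorithms usually assume a Lipschitz gradient. Yuan, Yang and Zhang [2] and Liu and Feng [1] gave three-term algorithms that avoid this assumption. The main theorem of [1] states that their BPRP algorithm, with the weak Wolfe–Powell (WWP) line search, satisfies $\liminf_k\|\nabla f(x_k)\|=0$ if $f\in C^1$ and the initial level set is bounded. For gradient-related directions, results of this kind go back to Wolfe [3]; see [4, Sect. 1.2] for Armijo steps. Mannel [5, Theorem 4.11 and Remark 4.12] shows that all cluster points are stationary under WWP steps, without a bounded level set. All these results require a continuous gradient.

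For less regular objectives, the literature known to us takes three routes. A convex objective can be replaced by its Moreau–Yosida regularization, whose gradient is Lipschitz [1, 6]. Continuity can be replaced by a one-sided but locally uniform condition, as for upper-$C^1$ functions [7]. Finally, one can seek only a small convex combination of nearby gradients, as in semismooth CG [8] and gradient sampling [9]. The last conclusion is weaker even for differentiable functions. In Sect. 4.1, such combinations vanish arbitrarily close to a point near which every gradient has norm at least $1/2$.

This paper keeps the search direction and the conclusion of [1], and replaces continuity by a condition at individual points. The contributions are as follows.

- Global convergence holds for differentiable functions that are bounded below and satisfy a one-sided remainder condition at the discontinuities of the gradient (Theorem 1). The step can be found by backtracking, by selecting a particular WWP step, or by adding one random function evaluation to any WWP search, in which case the result holds almost surely.
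- With backtracking, the theorem extends to continuous functions that have supergradients everywhere and satisfy the corresponding condition (Theorem 3).
- The step rule matters. Neither arbitrary WWP steps nor ordinary Armijo backtracking suffice under our assumption (Sects. 4.1 and 4.2).
- For $n\ge2$, no first-order algorithm finds small gradients for all differentiable functions with bounded level sets (Theorem 4). On every proper subclass defined by pointwise rates of differentiability, our algorithm does so with a suitable gauge (Theorem 5).

Section 2 treats differentiable functions and Sect. 3 nonsmooth ones. Section 4 contains the counterexamples, and Sect. 5 discusses the scope of the results.

## 2 Unconstrained optimization

Let $f$ be Fréchet differentiable, with gradient $h$. Write $f_k=f(x_k)$, $h_k=h(x_k)$ and $s_{k-1}=x_k-x_{k-1}$. The BPRP direction of [1], a descendant of the Dai–Kou direction [10], is $d_0=-h_0$ and

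$$d_k=-h_k+\left(\frac{h_k^Ty^m_{k-1}}{\omega_k}-\frac{\|y^m_{k-1}\|^2r_k}{\omega_k^2}\right)d_{k-1}+\frac{t_kr_k}{\omega_k}y^m_{k-1}.\tag{2}$$

Here $r_k=h_k^Td_{k-1}$, $\omega_k=c_1\|d_{k-1}\|\|y^m_{k-1}\|+c_2\|h_k\|^2$ with $c_1,c_2>0$, $0\le t_k\le\tau<1$, and

$$y^m_{k-1}=h_k-h_{k-1}+\frac{\max\{(h_k+h_{k-1})^Ts_{k-1}+2(f_{k-1}-f_k),\,0\}}{\|s_{k-1}\|^2}\,s_{k-1}.$$

We measure steps by their length $\lambda$, and put

$$u_k=d_k/\|d_k\|,\qquad \sigma_k=-h_k^Tu_k .$$

For $0<\mu<\nu<1$, the WWP conditions read

$$f(x_k+\lambda u_k)\le f_k-\mu\sigma_k\lambda,\qquad h(x_k+\lambda u_k)^Tu_k\ge-\nu\sigma_k.\tag{3}$$

A *gauge* is a continuous nondecreasing function $\eta:[0,\infty)\to[0,\bar\eta]$, with $\bar\eta<1$, that vanishes only at $0$. The main example is

$$\eta(\lambda)=\bar\eta/\log(e+1/\lambda).\tag{4}$$

Given $\gamma\in(0,1)$, a length $\lambda$ *passes* at iteration $k$ if

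$$f(x_k+\lambda u_k)\le f_k-\gamma\sigma_k\lambda\,\bigl(1-\eta(\lambda)\bigr).\tag{5}$$

This is the Armijo test, made slightly more lenient for longer steps.

**Algorithm 1** (BPRP with a graded line search)

*Step 0.* Fix $x_0$, the parameters in (2) and (3), a gauge $\eta$, a number $\rho\in(0,1)$ and one of the rules R1–R3. Set $k=0$.

*Step 1.* Stop if $h_k=0$. Otherwise compute $d_k$, $u_k$ and $\sigma_k$.

*Step 2.* Determine $\lambda_k$ by the chosen rule.

- **R1** (any $\gamma\in(0,1)$). Take the first of $1,\rho,\rho^2,\dots$ that passes.
- **R2** ($\gamma=\nu$ and $\bar\eta\le1-\mu/\nu$). Take the largest length that passes.
- **R3** ($\gamma=\mu$). Find any length satisfying (3). Then draw $j_k$ independently of the past, with $P(j_k=j)=2^{-j-1}$ for $j\ge0$. Use $\rho^{j_k}$ instead if it passes and gives a lower value of $f$.

*Step 3.* Set $x_{k+1}=x_k+\lambda_ku_k$, increase $k$ by one and go to Step 1.

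Under R3, all convergence statements hold with probability one.

**Assumption 1** The function $f$ is differentiable and bounded below. At each point $x$, at least one of the following holds:

(a) $h$ is continuous at $x$;

(b) with $a=h(x)$, every unit vector $u$ satisfies

$$\liminf_{j\to\infty}\frac{f(x+\rho^ju)-f(x)-\rho^ja^Tu}{\rho^j\eta(\rho^j)}\le0.\tag{6}$$

The assumption of [1] implies Assumption 1 for every gauge. For the gauge (4), condition (b) holds whenever the remainder along each ray is at most $C\lambda^{1+p}$ for small $\lambda$. The constants $C$ and $p>0$, and the range of $\lambda$, may depend arbitrarily on $x$ and $u$.

The first lemma is [1, Lemma 1]. Its proof is algebraic, so it applies to arbitrary nonzero vectors $h_k$.

**Lemma 1** *There is $\kappa>0$, depending only on $c_1$ and $\tau$, such that*

$$\sigma_k\ge\kappa\|h_k\|\quad\text{for all }k.\tag{7}$$

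*Proof* For $k\ge1$ put $p_k=r_ky^m_{k-1}/\omega_k$. Then

$$h_k^Td_k=-\|h_k\|^2+(1+t_k)h_k^Tp_k-\|p_k\|^2\le-z\|h_k\|^2,\qquad z=1-\tfrac{(1+\tau)^2}{4}.$$

Since $\omega_k\ge c_1\|d_{k-1}\|\|y^m_{k-1}\|$, formula (2) gives $\|d_k\|\le c\|h_k\|$ with $c=1+(1+\tau)/c_1+1/c_1^2$. Both bounds also hold for $k=0$. Take $\kappa=z/c$. □

From now on, the directions enter only through (7).

**Lemma 2** *Let $f$ be differentiable and bounded below. Each rule defines a length $\lambda_k>0$ that passes. The length given by R2 satisfies (3).*

*Proof* Since $f(x_k+\lambda u_k)\le f_k-\sigma_k\lambda+o(\lambda)$ and $\gamma<1$, all small lengths pass. Hence R1 terminates.

The set of passing lengths is closed, and it is bounded because $f$ is bounded below. So R2 is well defined. The first inequality in (3) follows from $\nu(1-\bar\eta)\ge\mu$. Every $\lambda>\lambda_k$ fails the test, and $\lambda\eta(\lambda)$ is nondecreasing. Therefore

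$$f(x_k+\lambda u_k)-f(x_k+\lambda_ku_k)>-\nu\sigma_k(\lambda-\lambda_k).$$

Dividing by $\lambda-\lambda_k$ and letting $\lambda\downarrow\lambda_k$ gives the second inequality in (3).

In particular, WWP lengths exist. They pass when $\gamma=\mu$, so R3 is well defined. □

Thus a run with R2 is a run of the original algorithm of [1], with a particular choice among its admissible steps.

Put $\gamma_0=\gamma(1-\bar\eta)$. Summing (5) gives

$$\sum_k\sigma_k\lambda_k\le(f_0-\inf f)/\gamma_0<\infty.\tag{8}$$

The next two lemmas do not use the fact that $h_k$ is a gradient. They apply to every infinite run in which the steps are defined.

**Lemma 3** *Let $f$ be continuous and bounded below, and suppose $\liminf_k\sigma_k>0$. Then $\sum_k\lambda_k<\infty$, so $x_k$ converges to a point $\bar x$. Every cluster point $(u,\sigma)\in\mathbb R^n\times\mathbb R$ of $\{(u_k,\sigma_k)\}$ satisfies*

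$$f(\bar x+\rho^ju)-f(\bar x)\ge-\gamma\sigma\rho^j\bigl(1-\eta(\rho^j)\bigr)\quad\text{for all }j\ge0.\tag{9}$$

*Proof* The first assertion follows from (8). Fix $j$, and let $A_k$ be the event that $\rho^j$ passes at iteration $k$. We claim that $A_k$ occurs only finitely often.

Under R1 and R2, $A_k$ implies $\lambda_k\ge\rho^j$, whereas $\lambda_k\to0$.

Under R3, $A_k$ is decided before $j_k$ is drawn. The conditional probability of $A_k\cap\{j_k=j\}$ given the past is therefore $2^{-j-1}\mathbf 1_{A_k}$. By the conditional Borel–Cantelli lemma [11, Sect. 12.15], almost surely, if $A_k$ occurs infinitely often then so does $A_k\cap\{j_k=j\}$. Each such iteration lowers $f$ by at least $\gamma_0\sigma_k\rho^j$. This cannot happen infinitely often when $\liminf_k\sigma_k>0$.

Hence (5) fails at $\lambda=\rho^j$ for all large $k$. Passing to the limit along the subsequence gives (9). □

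When $h$ is discontinuous, $h_k$ need not approach $h(\bar x)$. The next lemma shows that some of the search directions are nevertheless descent directions at $\bar x$. It compares the remaining decrease with the remaining path length, a device familiar from Ekeland's variational principle [12].

**Lemma 4** *In the situation of Lemma 3, let $a\in\mathbb R^n$ satisfy*

$$f(\bar x+v)\le f(\bar x)+a^Tv+o(\|v\|)\quad\text{as }v\to0.\tag{10}$$

*Then $\{(u_k,\sigma_k)\}$ has a cluster point $(u,\sigma)$ with $0<\sigma<\infty$ and $a^Tu\le-\gamma\sigma$.*

*Proof* Put $W_k=\sum_{i\ge k}\sigma_i\lambda_i>0$. Since $\lambda_i\to0$, summing (5) over $i\ge k$ gives

$$f_k-f(\bar x)\ge(\gamma-o(1))W_k.$$

Moreover $x_k-\bar x=-\sum_{i\ge k}\lambda_iu_i$, so $\|x_k-\bar x\|=O(W_k)$.

Suppose that, for some $\gamma'<\gamma$, we had $-a^Tu_i\le\gamma'\sigma_i$ for all large $i$. Then (10) would give

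$$f_k-f(\bar x)\le\sum_{i\ge k}\lambda_i(-a^Tu_i)+o(W_k)\le(\gamma'+o(1))W_k,$$

a contradiction. Hence $\limsup_i(-a^Tu_i)/\sigma_i\ge\gamma$.

Along a subsequence realizing this upper limit, $\sigma_i\le2\|a\|/\gamma$ eventually. A further subsequence converges to the required pair. □

**Theorem 1** *Let Assumption 1 hold. Then Algorithm 1, with any of the rules R1–R3, either stops at a stationary point or has the following properties:*

*(i) $\liminf_{k\to\infty}\|h_k\|=0$;*

*(ii) every cluster point of $\{x_k\}$ is the limit of a subsequence along which $h_k\to0$.*

*The same holds if (2) is replaced by any directions satisfying (7).*

*Proof* (i) Suppose $\liminf_k\|h_k\|>0$. By (7) and Lemma 3, $x_k\to\bar x$. Apply Lemma 4 with $a=h(\bar x)$ to obtain $(u,\sigma)$. We consider the two cases of Assumption 1 at $\bar x$.

*Case (a).* Here $h_k\to a$, so $\sigma=-a^Tu$. Dividing (9) by $\rho^j$ and letting $j\to\infty$ gives $a^Tu\ge-\gamma\sigma$. Thus $\sigma\le\gamma\sigma$, which is impossible.

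*Case (b).* Combining (9) with $-a^Tu\ge\gamma\sigma$ gives

$$f(\bar x+\rho^ju)-f(\bar x)-\rho^ja^Tu\ge\gamma\sigma\rho^j\eta(\rho^j)\quad\text{for all }j.$$

This contradicts (6).

(ii) Suppose the claim fails at a cluster point $\bar x$. Then there are $r,\epsilon>0$ and $K$ such that $\|h_k\|\ge\epsilon$ whenever $k\ge K$ and $\|x_k-\bar x\|<r$. By (8), choose $k_0\ge K$ with

$$\|x_{k_0}-\bar x\|<r/2,\qquad\sum_{k\ge k_0}\sigma_k\lambda_k<\kappa\epsilon r/2.$$

If $x_{k_0},\dots,x_k$ lie in the open ball of radius $r$ about $\bar x$, then (7) gives $\sum_{i=k_0}^k\lambda_i<r/2$. So $x_{k+1}$ lies in that ball too. By induction, $\|h_k\|\ge\epsilon$ for all $k\ge k_0$, contrary to (i). □

*Remark 1* If $h$ is continuous everywhere, no selection among WWP steps is needed. Indeed, (8) holds with $\mu$ in place of $\gamma_0$. If (i) failed, $x_k$ would converge, and (3) would give the contradiction

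$$(1-\nu)\sigma_k\le\|h_{k+1}-h_k\|\to0.\tag{11}$$

Part (ii) follows as before. This recovers [1, Theorem 1] and the stationarity of cluster points noted in [5].

For semialgebraic functions, the remainder condition is automatic. The finite length argument below is that of Absil, Mahony and Andrews [13].

**Theorem 2** *Let $f$ be differentiable, semialgebraic and bounded below, and use the gauge (4). Then the conclusions of Theorem 1 hold. If an infinite run has a cluster point $\bar x$, then $\sum_k\lambda_k<\infty$ and $x_k\to\bar x$.*

*Proof* For fixed $x$ and $u$, the function $\lambda\mapsto f(x+\lambda u)-f(x)-\lambda h(x)^Tu$ is semialgebraic and $o(\lambda)$. By its Puiseux expansion, it is $O(\lambda^{1+p})$ for some $p>0$. So Assumption 1(b) holds everywhere.

By Theorem 1(ii), zero is a limiting subgradient of $f$ at $\bar x$. The Łojasiewicz inequality for continuous subanalytic functions [14, Theorem 3.1] gives $\vartheta\in[0,1)$, $C>0$ and a ball $U$ about $\bar x$ such that

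$$(f(x)-f(\bar x))^\vartheta\le C\|h(x)\|\quad\text{for }x\in U\text{ with }f(x)>f(\bar x).$$

The numbers $e_k=f_k-f(\bar x)$ decrease strictly to zero. For $x_k\in U$, concavity, (5) and (7) give

$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge\frac{(1-\vartheta)\gamma_0\kappa}{C}\,\lambda_k.$$

Start from an index at which $\|x_k-\bar x\|$ and $e_k$ are sufficiently small. Summation shows inductively that all later iterates stay in $U$, and that $\sum_k\lambda_k<\infty$. □

## 3 Nonsmooth problem

Lemma 4 needs only an upper estimate for $f$. Call $a$ a *supergradient* of $f$ at $\bar x$ if (10) holds, and let $D^+f(\bar x)$ be the set of such vectors.

**Algorithm 2** (BPRP with supergradients) Run Algorithm 1 with rule R1, taking for $h_k$ any element of $D^+f(x_k)$.

**Assumption 2** The function $f$ is continuous and bounded below, and $D^+f(x)\ne\emptyset$ for all $x$. At each $x$, at least one of the following holds:

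(a) whenever $x_i\to x$ and $a_i\in D^+f(x_i)$, the sequence $\{a_i\}$ has a cluster point in $D^+f(x)$;

(b) some $a\in D^+f(x)$ satisfies (6) for every unit vector $u$.

**Theorem 3** *Under Assumption 2, Algorithm 2 is well defined. It either stops with $h_k=0$ or satisfies conclusions (i) and (ii) of Theorem 1.*

*Proof* Lemma 1 still applies. Since $h_k$ is a supergradient, $f(x_k+\lambda u_k)\le f_k-\sigma_k\lambda+o(\lambda)$, so R1 terminates.

Suppose (i) fails. Lemma 3 gives $x_k\to\bar x$ and (9).

If (a) holds at $\bar x$, choose a subsequence with $h_k\to a\in D^+f(\bar x)$ and $u_k\to u$. Along it, $\sigma_k\to\sigma=-a^Tu>0$. But (9) and (10) give $a^Tu\ge-\gamma\sigma$, which is impossible.

If (b) holds at $\bar x$, apply Lemma 4 to the vector $a$ in (b). By (9), the quotient in (6) is at least $\gamma\sigma>0$ for every $j$, again a contradiction.

This proves (i). The deduction of (ii) in Theorem 1 uses only (i), (7) and (8), and is unchanged. □

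With the gauge (4), Theorem 3 applies to every continuous function that is bounded below and has the form

$$f(x)=\min_{i\in I}\phi_i(x),$$

where the minimum is attained and each $\phi_i$ is $C^2$, or differentiable and semialgebraic. Indeed, the gradient of an active function satisfies Assumption 2(b). The index set is arbitrary, and no bound or modulus common to the gradients $\nabla\phi_i$ is needed.

The theorem also applies to $f=\phi_0-\sum_{i=1}^m|\phi_i|^p$ with $\phi_i\in C^2$ and $0<p<1$, provided $f$ is bounded below. At a given point, the terms that vanish are bounded above by zero, and the others are locally $C^2$. Such functions need not be locally Lipschitz.

## 4 Counterexamples

This section shows that the usual step rules fail under Assumption 1, and that the remainder condition cannot simply be deleted.

### 4.1 Wolfe–Powell steps without selection

Write $t_+=\max\{t,0\}$ and $b(\theta)=\bigl((1-\theta^2)_+\bigr)^2$. For $x=(v,w)\in\mathbb R^2$ define

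$$f(v,w)=w-w^2b(\theta)+\bigl((v^2+w^2-1)_+\bigr)^2,\qquad\theta=\frac{v-w^2}{w^6},\tag{12}$$

where the middle term is taken to be zero for $w\le0$.

This function is semialgebraic, has bounded level sets, and is $C^1$ away from the origin. The middle term is $O(w^2)$, so $f$ is differentiable at the origin, with $h(0)=(0,1)^T$. Hence Theorem 2 applies to it.

Inside the unit disc, for $w>0$,

$$\partial_vf=-w^{-4}b'(\theta),\qquad 2w\,\partial_vf+\partial_wf=1-2wb(\theta)+6w\theta b'(\theta)\ge1-8w.\tag{13}$$

It follows that $\|h\|\ge1/2$ at all points of the unit disc with $w\le1/32$.

**Proposition 1** *Fix $\kappa>0$ and $0<\mu<\nu<1$. For the function (12), there is a nonempty open set of starting points with the following property. Every method whose directions satisfy (7), and which takes the shortest WWP step, has $\|h_k\|\ge1/2$ for all $k$ and converges to the nonstationary point $0$.*

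*Proof* Put $w_*=\min\{1/32,(\nu\kappa/2)^{1/4}\}$ and

$$V=\{(v,w):0<w<w_*,\ |\theta|<1/2\}.$$

Start in $V$ with $w<w_*/2$, so that $f_0<w_*/2$. We show that the iterates stay in $V$.

Let $x_k=(v,w)\in V$, and let $\bar\lambda>0$ be the infimum of the positive lengths satisfying the second inequality in (3). By the mean value theorem,

$$f(x_k+\lambda u_k)\le f_k-\nu\sigma_k\lambda\quad\text{for }0\le\lambda\le\bar\lambda.\tag{14}$$

Suppose this segment first meets $\partial V$ at $x'=(v',w')=x_k+\lambda u_k$. Put $W=\max\{w,w'\}$.

The function $g(v,w)=v-w^2$ satisfies $|g|\le W^6/2$ on $[x_k,x']$, and

$$g(x_k)-2g\bigl(\tfrac{x_k+x'}2\bigr)+g(x')=-\tfrac12(w'-w)^2.$$

Hence $|w'-w|\le2W^3$. Since $W\le1/32$, we obtain $w'>0$ and $|w'-w|/w'^2<1/8$. Also, $w'-w'^2\le f(x')<w_*/2$ gives $w'<w_*$. Therefore $|\theta|=1/2$ at $x'$.

Let $B$ and $B'$ be the values of $b(\theta)$ at $x_k$ and $x'$. Then $B>B'=9/16$. From (14),

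$$w'^2(B'-B)\ge\nu\sigma_k\lambda+(w'-w)\bigl(1-(w+w')B\bigr)\ge\nu\sigma_k\lambda-|w'-w|.$$

*Case (i): $\nu\sigma_k\ge1$.* Since $|w'-w|\le\lambda$, we get $B'\ge B$, a contradiction.

*Case (ii): $\nu\sigma_k<1$.* By (13) and (7), at $x_k$ we have $3|\theta|w^{-4}\le\|h_k\|<1/(\nu\kappa)$. Thus $|\theta|\le1/6$ and $B>7/8$. Then $B'>B-1/8>3/4$, again a contradiction.

So the segment lies in $V$, where $h$ is continuous. Consequently $\bar\lambda$ is the shortest WWP length, and $x_{k+1}\in V$.

Thus $\|h_k\|\ge1/2$ for all $k$, and (7) and (14) show that $x_k$ converges. By (11), the limit cannot be a point of continuity of $h$. It is therefore the origin. □

The same function separates small gradients from small convex combinations of gradients. By (13), the gradient at height $w$ and $\theta=1/2$ is a positive multiple of $(1,-2w+O(w^4))$. The gradient at height $w/2$ and $\theta=-1/2$ is a positive multiple of $(-1,w+O(w^4))$. For small $w$, these two vectors sum to a negative multiple of $h(0)$. Hence zero lies in the convex hull of the gradients over every neighbourhood of the origin.

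### 4.2 Backtracking without a gauge

Consider R1 with $\rho=1/2$, any $\gamma\in(0,1)$ and $\eta\equiv0$. This is ordinary Armijo backtracking from unit length. On $\mathbb R$, let $f(0)=0$ and

$$f(x)=\gamma x+\bigl((-x)_+\bigr)^2-\frac{3(1-\gamma)}{8\pi}(x_+)^2\sin\frac{8\pi}{3x}+\bigl((x-2)_+\bigr)^2 .$$

This function has bounded level sets, is $C^1$ away from $0$, and has remainder $O(x^2)$ at $0$. It satisfies Assumption 1 for the gauge (4).

At $x_k=\frac43\,4^{-k}$ we have $f(x_k)=\gamma x_k$ and $f'(x_k)=1$. So $u_k=-1$, and a length $\lambda$ is accepted exactly when $f(x_k-\lambda)\le\gamma(x_k-\lambda)$.

Trial lengths larger than $4^{-k}$ lead to negative points and are rejected. The length $4^{-k}$ leads to $x_{k+1}$ and is accepted. Starting from $x_0=4/3$, the method therefore has $h_k=1$ for every $k$.

### 4.3 Arbitrary first-order algorithms

A *first-order algorithm* generates query points $z_0,z_1,\dots$. Each $z_j$ is a Borel function of a random seed and of the values and gradients at the earlier queries. Trial points of a line search count as queries. Algorithm 1 with R1 and constant $t_k$ is of this type.

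We use a theorem of Deville and Matheron [15], which builds on Buczolich's solution of Weil's gradient problem [16]:

> For $n\ge2$, there is a bounded, everywhere differentiable function $G:\mathbb R^n\to\mathbb R$ with $\|\nabla G\|=1$ almost everywhere.

Such a function is Lipschitz. Indeed, an everywhere differentiable function of one variable with integrable derivative is absolutely continuous. So $G$ is 1-Lipschitz on almost every line in each direction, and hence everywhere by continuity.

The next proof hides the exceptional null set from the algorithm, in the spirit of the oracle lower bounds of [17].

**Theorem 4** *Let $n\ge2$. For every first-order algorithm there is a differentiable Lipschitz function $f:\mathbb R^n\to\mathbb R$ with bounded level sets such that, with probability one, $\|\nabla f(z_j)\|\ge1$ for all $j$.*

*Proof* Enumerate the open balls with rational centres and radii as $U_1,U_2,\dots$. Choose smooth functions $\chi_i$, positive on $U_i$ and zero elsewhere, with

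$$\sup|\chi_i|+\sup\|\nabla\chi_i\|\le2^{-i-1}.$$

Let $\xi_1,\xi_2,\dots$ be uniformly distributed on the unit ball, independent of each other and of the seed. Define

$$\Phi(x)=x+\sum_i\chi_i(x)\xi_i,\qquad f_\xi(x)=\sqrt{1+\|x\|^2}+4G(\Phi(x)).$$

The map $\Phi$ is $C^1$, and $\|D\Phi-I\|\le1/2$. Hence $f_\xi$ is differentiable and Lipschitz, with bounded level sets. Let $Z$ be the Borel null set on which $\|\nabla G\|\ne1$. If $\Phi(x)\notin Z$, then

$$\|\nabla f_\xi(x)\|\ge4\cdot\tfrac12-1=1.$$

Fix $i$, the seed, and all $\xi_l$ with $l\ne i$. Outside $U_i$, both $\chi_i$ and $\nabla\chi_i$ vanish, so the answers to queries there do not depend on $\xi_i$. Therefore neither the existence nor the position of a first query $z\in U_i$ depends on $\xi_i$.

If this query exists, $\Phi(z)$ is a fixed vector plus $\chi_i(z)\xi_i$, with $\chi_i(z)>0$. It thus lies in $Z$ with probability zero. By Fubini's theorem, almost surely, for every $i$ the first query in $U_i$, if any, is mapped outside $Z$.

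Every query point is the first query in some $U_i$: take a ball that contains it and no different earlier query. So almost surely all queried gradients have norm at least one. By Fubini's theorem again, almost every fixed $\xi$ gives a function with the stated property. □

Theorems 1 and 4 together settle every class defined by pointwise rates. Let $\mathcal D$ be the set of differentiable functions on $\mathbb R^n$ with bounded level sets. Let $\mathcal M$ be any family of nondecreasing functions $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(0+)=0$. Write $\mathcal D(\mathcal M)$ for the set of $f\in\mathcal D$ such that, at each $x$,

$$f(x+v)-f(x)-\nabla f(x)^Tv=O\bigl(\|v\|\varphi(\|v\|)\bigr)\quad\text{as }v\to0$$

for some $\varphi\in\mathcal M$. Both $\varphi$ and the implied constant may depend on $x$.

**Theorem 5** *Let $n\ge2$. There is a first-order algorithm that almost surely achieves $\inf_j\|\nabla f(z_j)\|=0$ for each $f\in\mathcal D(\mathcal M)$ if and only if $\mathcal D(\mathcal M)\ne\mathcal D$. In that case, Algorithm 1 with R1 and a gauge depending only on the class has this property.*

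*Proof* Necessity follows from Theorem 4.

Conversely, take $g\in\mathcal D\setminus\mathcal D(\mathcal M)$ and a point $x$ at which the defining condition fails. Put

$$e(r)=\sup_{0<\|v\|\le r}\frac{|g(x+v)-g(x)-\nabla g(x)^Tv|}{\|v\|},\qquad e(0)=0.$$

Then $e(0+)=0$, and $e$ is not $O(\varphi)$ at zero for any $\varphi\in\mathcal M$.

Let $\eta$ be half the least concave majorant of $\min\{1,e(r)+r\}$. The concave majorant of a bounded nonnegative function that tends to zero at zero also tends to zero there, so $\eta$ is a gauge. Since $\eta\ge e/2$ near zero,

$$\liminf_{r\downarrow0}\varphi(r)/\eta(r)=0\quad\text{for every }\varphi\in\mathcal M.$$

If $\rho r<\rho^j\le r$, then monotonicity of $\varphi$ and concavity of $\eta$ give

$$\frac{\varphi(\rho^j)}{\eta(\rho^j)}\le\frac{\varphi(r)}{\rho\,\eta(r)}.$$

Hence $\liminf_j\varphi(\rho^j)/\eta(\rho^j)=0$. Every $f\in\mathcal D(\mathcal M)$ is bounded below and therefore satisfies Assumption 1, with (b) holding at every point. Theorem 1 completes the proof. □

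## 5 Discussion

With a graded Armijo test, the global convergence theorem of [1] holds for discontinuous gradients, provided the Taylor remainder satisfies (6) at each discontinuity. For $n\ge2$, any proper restriction on pointwise rates of differentiability can be accommodated by a suitable gauge. Without a restriction, no first-order algorithm is guaranteed to find small gradients.

The results are qualitative: we give no iteration bound and report no numerical tests. At a cluster point where the gradient is discontinuous, Theorem 1 yields nearby gradients tending to zero, but not necessarily a zero gradient at the point itself. Likewise, Theorem 4 concerns gradients at queried points. Theorem 3 excludes convex kinks, at which even steepest descent with Wolfe steps can stall [18], and it does not treat the inexact proximal evaluations considered in [1].
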